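# Noisy Apple Tasting: Effective Width and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An apple tasting learner sees a label only when it predicts 1. The known minimax rates involve the Effective width W in the realizable setting and the Littlestone dimension in the agnostic setting. We ask how much label noise it takes for the Effective width to lose its role, and show that it bounds the leading term of the regret at every noise level. For a fixed class, the agnostic regret is at most $\sqrt{(\mathrm W-1)T\ln T}+O(\sqrt T)$. If the best hypothesis makes at most $k$ mistakes and $\mathrm W\ge2$, the regret is $O\big(\sqrt{(\mathrm W-1)T\ln T/\ln(eT/(k+1))}\big)$ for large $T$. This is tight for every class when $k\le T^{1-\Omega(1)}$, and for some class of each width $\mathrm W\ge3$ at all $k$. When $\mathrm W=1$, the minimax regret is $\Theta(1+\sqrt k+\min\{k,\ln\ln T\})$. The main tool is a martingale inequality that identifies $\mathrm W-1$ as the exact constant in an Erdős–Rényi law for hypothesis classes.

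## 1 Introduction

In apple tasting, a learner classifies $T$ instances in sequence and is told a label only after predicting 1 (Helmbold et al., 2000). A lender, for example, finds out whether an applicant repays only by granting the loan. In such applications a good hypothesis is usually right most of the time, but not always.

Raman et al. (2024) treated the two extreme noise levels. Without noise, the minimax number of mistakes is $\Theta(\max\{\sqrt{(\mathrm W-1)T},1\})$, where W is the *Effective width* of the class. With unrestricted noise, the minimax regret lies between $\sqrt{\mathrm LT/8}$ and $3\sqrt{\mathrm LT\ln T}$, where L is the Littlestone dimension. The Effective width can be arbitrarily smaller than L, but the learner that exploits it is fragile: one wrong label can make it discard the target forever. This suggests the following question.

> *How much label noise does the Effective width tolerate?*

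Let $\mathrm R(T,k,\mathcal H)$ be the minimax regret on streams where the best hypothesis makes at most $k$ mistakes. Our results are as follows.

1. The Effective width controls the leading term even under unrestricted noise:
$$\mathrm R(T,T,\mathcal H)\le\sqrt{(\mathrm W-1)T\ln T}+O\big(\sqrt{\mathrm{AL}_{\mathrm W}\,T}\big),$$
where $\mathrm{AL}_w$ is the Apple Littlestone dimension. We give a bound for every $k$ that interpolates between this one and the realizable bound $2\sqrt{(\mathrm W-1)T}$. For each $\mathrm W\ge 3$, it is optimal up to a universal constant among bounds in terms of W.

2. The realizable trichotomy extends to all $k\le T^{1-\varepsilon}$. The minimax regret is $\Theta(1+\sqrt k+\min\{k,\ln\ln T\})$ if $\mathrm W=1$, is $\Theta(\sqrt{(\mathrm W-1)T})$ if $1<\mathrm W<\infty$, and is $\Theta(T)$ otherwise.

3. The Effective width has an exact probabilistic meaning. Suppose labels are independent coins with bias $\nu<1/2$ and instances are chosen adaptively. The largest possible expected advantage of the best hypothesis over the all-zero predictor is $(\mathrm W-1+o(1))\ln T/\ln\frac{1-\nu}{\nu}$.

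For (1), we pass to a Bayesian game and taste with probability inversely proportional to the posterior log-odds. The regret then reduces to a supremum of processes with negative drift. We bound this supremum by encoding each hypothesis through the mistakes of a full-information learner. Each false negative costs a logarithm, while the drift pays for locating the false positives. The same inequality gives (3). For $\mathrm W=1$ in (2), we add a hierarchy of tests run at doubly exponentially decreasing rates, and show that their cost is unavoidable.

### 1.1 Related Works

The closest work is by Chase and Mehalel (2024). Alongside their results on deterministic learners, they show that the optimal randomized number of *mistakes* at noise level $k$ is $\Theta_{\mathcal H}(k)$, $\Theta(k)+\tilde\Theta_{\mathcal H}(\sqrt T)$ or $\Theta(T)$, according to whether W is one, finite and larger than one, or infinite. These estimates hide constant multiples of $k$, logarithms, and the dependence on the class, so they do not determine the regret. Their deterministic lower bound uses sparse, overlapping hypotheses, as does the class in our Theorem 4. Devale et al. (2026) study a self-directed version of apple tasting. Under full information, Filmus et al. (2023) show that the optimal mistake bound is $k+\Theta(\sqrt{k\mathrm L}+\mathrm L)$.

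We borrow several techniques. Minimax duality is a standard route to regret bounds (Abernethy et al., 2009; Lattimore and Szepesvári, 2019). Encoding a hypothesis by mistake times is due to Ben-David et al. (2009). Alon et al. (2021) subsample those times and chain the resulting fractional covers, and we carry this out in the PAC-Bayesian style of Audibert and Bousquet (2007). Localization through negative drift is the idea behind offset complexities (Liang et al., 2015; Zhivotovskiy and Hanneke, 2018). The new ingredient in our inequality is the unequal treatment of the two kinds of mistakes.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two elements, $T\ge3$, and $k\in\{0,\dots,T\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. For a label $y_t$, put $g_t=2y_t-1$. To *taste* is to predict 1. Define
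$$\psi(\mu)=\frac{1-2\mu}{\ln\frac{1-\mu}{\mu}}=\int_0^1\mu^s(1-\mu)^{1-s}\,ds\qquad(0<\mu<1/2),$$
with $\psi(0)=0$ and $\psi(\mu)=1/2$ for $\mu\ge1/2$. The integral shows that $\psi$ is concave and nondecreasing, and that $\psi(\mu)\ge\mu$ on $[0,1/2]$. On $(0,1]$ we have $\psi(\mu)=\Theta(1/\ln(e/\mu))$.

### 2.2 Apple Tasting with Noisy Labels

An adversary fixes a stream $S=((x_t,y_t))_{t\le T}$. In round $t$ the learner sees $x_t$, makes a randomized prediction $\hat y_t$, and sees $y_t$ if $\hat y_t=1$. Let $h^\star\in\mathcal H$ be a hypothesis with the fewest mistakes on $S$, and let $k(S)$ be that number. The minimax regret at noise level $k$ is
$$\mathrm R(T,k,\mathcal H)=\inf_{\mathcal A}\sup_{S:\,k(S)\le k}\mathbb E\Big[\sum_t\mathbb 1\{\hat y_t\ne y_t\}-k(S)\Big].$$
The quantity in brackets equals $\sum_t(h^\star(x_t)-\hat y_t)g_t$. The cases $k=0$ and $k=T$ are the realizable and agnostic settings. The following standard reduction is proved in Appendix A.

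**Lemma 1 (Bayesian reduction).** *Suppose that for every finitely supported prior on streams with $k(S)\le k$, some learner has average regret at most $r$. Then $\mathrm R(T,k,\mathcal H)\le r$.*

### 2.3 Trees and Combinatorial Dimensions

Take a complete binary tree of depth $d$ and cut each branch just after its $w$-th right edge. Place instances on the internal nodes, 0 on the left edges and 1 on the right edges. This is an *Apple Littlestone tree* of width $w$ and depth $d$. It is *shattered* if each branch agrees with some $h\in\mathcal H$. The supremum of the depths of shattered trees of width $w$ is $\mathrm{AL}_w$, and the Effective width is $\mathrm W=\inf\{w\ge1:\mathrm{AL}_w<\infty\}$.

**Lemma 2 (Raman et al., 2024).**

1. *$\mathrm{AL}_w$ is nonincreasing in $w$ and equals $\mathrm L$ for $w\ge\mathrm L+1$. Moreover, $\mathrm W<\infty$ if and only if $\mathrm L<\infty$.*
2. *If $\mathrm{AL}_w<\infty$, some deterministic full-information learner $\mathcal B$ makes at most $w-1$ false negatives and at most $\mathrm{AL}_w$ false positives on every realizable stream.*
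3. *$\mathrm R(T,0,\mathcal H)\ge\frac18\min\{\sqrt{(\mathrm W-1)T},T\}$.*

In the upper bounds we fix a finite $w$ with $\mathrm W\le w\le\mathrm L+1$ and write
$$u=w-1,\qquad d=\mathrm{AL}_w .$$
Then $\max\{u,1\}\le\mathrm L\le d$. We extend $\mathcal B$ arbitrarily to unrealizable inputs.

## 3 Agnostic Learnability

Our main result bounds the regret by the Effective width at all noise levels.

**Theorem 3 (Agnostic upper bound).**

*(i) For every class $\mathcal H$,*
$$\mathrm R(T,T,\mathcal H)\le\inf_{w\ge1}\Big\{\sqrt{(w-1)T\ln T}+C\sqrt{\mathrm{AL}_w\,T}\Big\}.$$

*(ii) If $2\le\mathrm W<\infty$, then as $T\to\infty$, uniformly in $k$,*
$$\mathrm R(T,k,\mathcal H)\le(1+o(1))\sqrt{2(\mathrm W-1)\,\psi\Big(\frac{k+\sqrt T}{T}\Big)\,T\ln T}.$$

Taking $w=\mathrm L+1$ in (i) recovers the known $O(\sqrt{\mathrm LT\ln T})$ bound. Taking $w=\mathrm W$ shows that only the Effective width multiplies the logarithm. In particular, the logarithm disappears when $\mathrm W=1$.

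For example, let $p$ range over a $D$-dimensional space of real functions, and consider the hypotheses $x\mapsto\mathbb 1\{p(x)\ne0\}$. A shattered tree of width one gives a triangular, hence independent, family of functions. So $\mathrm{AL}_1\le D$, and the regret is $O(\sqrt{DT})$.

At $k=0$, part (ii) gives $(2+o(1))\sqrt{(\mathrm W-1)T}$, which is the realizable bound of Raman et al. (2024) with the same constant. The next theorem, proved in Appendix C, shows that the dependence on $k$ is correct.

**Theorem 4 (Tightness).** *For every integer $\mathrm W\ge3$ there is a class of Effective width $\mathrm W$ such that, for all large $T$ and all $k$,*
$$\mathrm R(T,k,\mathcal H)\ge c\sqrt{(\mathrm W-1)\,\psi\Big(\frac{k+\sqrt T}{T}\Big)\,T\ln T}.$$

We obtain Theorem 3 by combining a maximal inequality with a Bayesian tasting rule.

### 3.1 A Maximal Inequality for the Effective Width

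**Lemma 5 (Maximal inequality).** *Let $(\mathcal F_t)$ be a filtration on a finite probability space. Let $x_t\in\mathcal X$ and $a_t\in[0,\infty)$ be $\mathcal F_{t-1}$-measurable. Let $Z_t\in\{a_t,-a_t\}$ be $\mathcal F_t$-measurable, with $\mathbb P(Z_t=a_t\mid\mathcal F_{t-1})=1/(1+e^{a_t})$ whenever $a_t>0$. Put $v_t=\min\{a_t^2,1\}$. If $V\ge2$ and $\mathbb E\sum_tv_t\le dV$, then*
$$\mathbb E\max_{h\in\mathcal H}\sum_{t=1}^Th(x_t)Z_t\le\big(\sqrt{u\ln V}+10\sqrt d\big)^2 .$$

*Proof.* Let $h$ be a random maximizer, let $G$ be the left side, and let $U=\mathbb E\sum_tv_th(x_t)$. Fix $\delta\in(0,1/4]$ and put $\alpha=\delta/25$.

**Experts and a prior.** For $A\subseteq[T]$, define $b_t^A$ and $f^A_t$ recursively. The bit $b_t^A$ is the prediction of $\mathcal B$ on $x_t$ after training on $(x_s,f_s^A)$ for $s\in A$, $s<t$. Set $f_t^A=1-b^A_t$ if $t\in A$, and $f_t^A=b_t^A$ otherwise.

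Let $P$ be the law of the set built by scanning $t=1,\dots,T$ and inserting $t$ with probability
$$\alpha v_t\ \text{ if }b_t^A=1,\qquad v_t/V\ \text{ if }b^A_t=0 .$$
These probabilities are predictable and at most $1/2$.

Suppose $Y_t(A)$ is adapted, depends on $A$ only through $A\cap[t]$, and satisfies $\mathbb E[e^{Y_t(A)}\mid\mathcal F_{t-1}]\le1$. Then $\mathbb E_{A\sim P}\exp(\sum_{s\le t}Y_s(A))$ is a supermartingale starting at 1. By the Donsker–Varadhan and Jensen inequalities, any distribution $Q$, even one that depends on the whole outcome, satisfies
$$\mathbb E\,\mathbb E_{A\sim Q}\sum_tY_t(A)\le\mathbb E\,\mathrm{KL}(Q\|P).\tag{1}$$
The same holds for pairs of sets with the prior $P\otimes P$.

**Approximations to $h$.** For $j\ge0$, let $Q_j$ insert $t$ with probability $r_{j,t}=\min\{1,4^jv_t\}$ when $b_t^A\ne h(x_t)$, and never otherwise. Under $Q_j$, the learner $\mathcal B$ is trained on examples labeled by $h$ and errs on each of them. So $A$ contains at most $u$ rounds with $b^A_t=0$ and at most $d$ with $b_t^A=1$.

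Since $(1-r_{j,t})a_t^2\le4^{-j}r_{j,t}$, we have
$$\mathbb E_{Q_j}\sum_ta_t^2\,|f_t^A-h(x_t)|\le4^{-j}\,\mathbb E_{Q_j}|A|\le2d\,4^{-j}.\tag{2}$$

Now consider $\ln(Q_j(A)/P(A))$. An inserted round contributes at most $\ln(4^jV)$ if $b^A_t=0$, and at most $\ln(4^j/\alpha)$ if $b^A_t=1$. Any other round contributes at most $2\alpha v_tf_t^A+2v_t/V$, because $-\ln(1-p)\le2p$ for $p\le1/2$. Together with (2), this gives
$$\mathbb E\,\mathrm{KL}(Q_j\|P)\le K+3dj,\qquad K:=u\ln V+2\alpha U+d\big(\ln(1/\alpha)+4\big).\tag{3}$$

Put $G_j=\mathbb E\,\mathbb E_{Q_j}\sum_tf_t^AZ_t$. The probability space is finite, so $G_j=G$ for all large $j$.

**The coarsest level.** We have
$$\ln\mathbb E[e^{(1-\delta)Z_t}\mid\mathcal F_{t-1}]=\ln\frac{\cosh((\frac12-\delta)a_t)}{\cosh(a_t/2)}\le-\delta a_t\tanh(a_t/4)\le-\delta v_t/5 .$$
Apply (1) to $Y_t=f_t^A\big((1-\delta)Z_t+\delta v_t/5\big)$. By (2) and (3), $(1-\delta)G_0+\delta(U-2d)/5\le K$. Therefore
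$$G_0\le(1+2\delta)(K+d)-\delta U/5.\tag{4}$$

**Chaining.** Let $\theta=2^j/\delta\ge1$ and $\Delta_t=f_t^{A'}-f_t^A$. Since $|\mathbb E[Z_t\mid\mathcal F_{t-1}]|\le a_t^2/2$, Hoeffding's lemma shows that $Y_t=\theta\Delta_tZ_t-\theta^2a_t^2|\Delta_t|$ is admissible in (1). Draw $(A,A')$ from $Q_j\otimes Q_{j+1}$. Then (2) and (3) give
$$G_{j+1}-G_j\le\delta2^{-j}\big(2K+3d(2j+1)\big)+3d\,2^{-j}/\delta .$$
Summing over $j$ and adding (4),
$$G\le(1+6\delta)K-\delta U/5+(1+20\delta)d+6d/\delta .$$

The total coefficient of $U$ is $2\alpha(1+6\delta)-\delta/5\le0$. This is where the drift pays for the false positives. What remains is
$$G\le(1+6\delta)\,u\ln V+14d/\delta .$$
Choose $\delta=\min\{1/4,\sqrt{d/(u\ln V)}\}$, with $\delta=1/4$ if $u=0$. ∎

The coefficient of $\ln V$ is exact for every class. The following consequence, proved in Appendix D, is analogous to the law of Erdős and Rényi (1970) for the longest run of heads.

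**Corollary 6 (Erdős–Rényi law).** *Let $y_1,y_2,\dots$ be independent Bernoulli$(\nu)$ labels with $0<\nu<1/2$. For every class $\mathcal H$,*
$$\lim_{T\to\infty}\frac1{\ln T}\,\sup\ \mathbb E\max_{h\in\mathcal H}\sum_{t=1}^Th(x_t)g_t=\frac{\mathrm W-1}{\ln\frac{1-\nu}\nu},$$
*where the supremum is over rules that choose $x_t$ from $y_1,\dots,y_{t-1}$.*

### 3.2 The Log-Odds Tasting Algorithm

Fix a finitely supported prior on streams. Let $\mathcal G_t$ be generated by $x_1,\dots,x_t$, the learner's earlier coins, and the labels it has seen before round $t$. For later use, we allow the learner to declare rounds *active* or *inactive* by any $\mathcal G_t$-measurable rule. It may also make additional tastes, using finitely many fresh coins.

> **Algorithm 1** (parameter $\eta>0$). In round $t$:
> 1. Compute $\mu_t=\mathbb P(y_t=1\mid\mathcal G_t)$ and $\lambda_t=\ln\frac{1-\mu_t}{\mu_t}\in[-\infty,\infty]$.
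> 2. If the round is inactive, set $I_t=0$.
> 3. If it is active, set $I_t=1$ when $\lambda_t\le\eta$, and otherwise draw $I_t\sim\mathrm{Bernoulli}(\eta/\lambda_t)$.
> 4. Taste if $I_t=1$.

Let $\rho$ be the learner's average regret, let $m_t=\min\{\mu_t,1-\mu_t\}$, and put
$$\ell=\mathbb E\sum_{t\text{ active}}m_t,\qquad\Psi=\mathbb E\sum_{t\text{ active}}\psi(\mu_t)\mathbb 1\{\mu_t<1/2\}.$$
Every prediction errs with conditional probability at least $m_t$, so $\ell\le k+\rho$.

**Lemma 7 (Regret on active rounds).** *With $V=\max\{2,\eta T/d\}$,*
$$\mathbb E\sum_{t\text{ active}}(h^\star(x_t)-I_t)g_t\le\eta\Psi+\frac{(\sqrt{u\ln V}+10\sqrt d)^2}{\eta}+C\sqrt{d(1+\ell)} .$$

*Proof.* Rounds with $\mu_t=0$ contribute at most zero. We split the other active rounds into two groups.

**Rounds with $\eta<\lambda_t<\infty$.** Here $\mathbb E[-I_tg_t\mid\mathcal G_t]=\eta\psi(\mu_t)$. Set $a_t=I_t\lambda_t$ on these rounds and $a_t=0$ elsewhere, and let $Z_t=a_tg_t$. Given $\mathcal G_t$, the coin $I_t$ is independent of the stream. Hence the sum of $h^\star(x_t)g_t$ over these rounds has expectation $\eta^{-1}\mathbb E\sum_th^\star(x_t)Z_t$.

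Apply Lemma 5 with $\mathcal F_{t-1}=\sigma(\mathcal G_t,I_t)$ and with $\mathcal F_T$ the full $\sigma$-field. The process $Z_t$ is adapted because $y_t$ is seen when $I_t=1$. Also $\mathbb Ev_t\le\eta$, because $(\eta/\lambda)\min\{\lambda^2,1\}\le\eta$. This gives the middle term.

**Rounds with $\lambda_t\le\eta$.** Each contributes $(h^\star(x_t)-1)g_t$. For the analysis, *mark* such a round with probability 1 if $y_t$ is the less likely label, and with probability $m_t/(1-m_t)$ otherwise. Marks depend only on what the learner sees and on independent coins, so conditioning on earlier marks does not change $\mu_t$.

The round is marked with conditional probability $2m_t$, and given a mark, $g_t$ is a fair sign. By the stopped form of the full-information regret bound (Lemma 9 in Appendix B), marked rounds contribute at most $C\sqrt{\mathrm L(1+\ell)}$.

An unmarked round with $\mu_t>1/2$ has $g_t=1$ and contributes at most zero. If $\mu_t<1/2$, the round is unmarked with probability $1-2\mu_t=\lambda_t\psi(\mu_t)\le\eta\psi(\mu_t)$, and then contributes at most one. ∎

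### 3.3 Proof of Theorem 3

Make every round active and add no other tastes. By Lemma 1, it suffices to bound $\rho$ uniformly over priors. Put $s=\sqrt{(\ln T)/2}$ and $a=s\sqrt u$.

**(i)** By Lemma 2, we may assume $\mathrm W\le w\le\mathrm L+1<\infty$. Take $\eta=(a+\sqrt d)\sqrt{2/T}$. Then $V\le\sqrt{2T}(1+s)$, so $\ln V\le(s+1)^2$. Since $\Psi,\ell\le T/2$, Lemma 7 gives
$$\rho\le\sqrt{\frac T2}\left(a+\sqrt d+\frac{(a+11\sqrt d)^2}{a+\sqrt d}\right)+C\sqrt{dT}\le\sqrt{uT\ln T}+C\sqrt{dT}.$$

**(ii)** Take $w=\mathrm W$, $\Lambda=T\psi((k+\sqrt T)/T)$ and $\eta=a/\sqrt\Lambda$. We have $(2+o(1))T/\ln T\le\Lambda\le T/2$. Thus $\eta T=O_{\mathcal H}(\sqrt T\ln T)$, and the middle term of Lemma 7 is at most $(1+o(1))a\sqrt\Lambda$.

Using only $\Psi,\ell\le T/2$, we first obtain $\rho\le\sqrt T\ln^2T$ for large $T$. Therefore $\ell\le k+\sqrt T\ln^2T$. Next, uniformly in $k$,
$$\psi\Big(\frac{k+\sqrt T\ln^2T}{T}\Big)\le(1+o(1))\,\psi\Big(\frac{k+\sqrt T}T\Big).$$
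Indeed, if $k\ge\sqrt T\ln^4T$, the ratio of the arguments tends to one and concavity applies. Otherwise both arguments are $T^{-1/2+o(1)}$, and both values are $(2+o(1))/\ln T$.

By Jensen's inequality and $\psi(\mu)\ge\mu$, both $\Psi$ and $\ell$ are at most $T\psi(\ell/T)\le(1+o(1))\Lambda$. A second application of Lemma 7 gives $\rho\le(2+o(1))a\sqrt\Lambda$, as claimed. ∎

## 4 Learnability at Low Noise

When the noise rate decays polynomially, we obtain matching bounds for every class. For $\mathrm W=1$ no restriction on the noise is needed.

**Theorem 8 (Trichotomy under label noise).**

*(i) If $\mathrm W=1$, then for all $T$ and $k$,*
$$c\le\frac{\mathrm R(T,k,\mathcal H)}{1+\sqrt k+\min\{k,\ln\ln T\}}\le C\,\mathrm{AL}_1 .$$

*(ii) If $2\le\mathrm W<\infty$, $\varepsilon\in(0,1/2]$, $k\le T^{1-\varepsilon}$ and $T\ge(2\mathrm{AL}_{\mathrm W}/\varepsilon)^{C/\varepsilon}$, then*
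$$\tfrac18\sqrt{(\mathrm W-1)T}\le\mathrm R(T,k,\mathcal H)\le6\sqrt{(\mathrm W-1)T/\varepsilon}.$$

*(iii) If $\mathrm W=\infty$, then $T/8\le\mathrm R(T,k,\mathcal H)\le T$.*

Thus, when $\mathrm W\ge2$, even $T^{0.99}$ wrong labels change the asymptotic regret by only a universal constant factor. By Theorem 4, the factor $\varepsilon^{-1/2}$ cannot be improved in general. When $\mathrm W=1$, the rate differs from the full-information rate by the term $\min\{k,\ln\ln T\}$.

Part (iii) and the lower bound in (ii) follow from Lemma 2, since R is nondecreasing in $k$. We prove the remaining three bounds.

### 4.1 Upper Bound when $\mathrm W\ge2$

Take $w=\mathrm W$ and fix a prior. Put
$$\beta=T^{\varepsilon/4},\qquad\theta=\beta^{-2},\qquad\gamma=\sqrt{8u/(\varepsilon T)},\qquad\eta=\beta/\sqrt T .$$
The assumption on $T$ ensures $\beta\ge4d$ and $\gamma\le1$. Run Algorithm 1, declaring a round active when $\mu_t>\theta$. Taste each inactive round with probability $\gamma$.

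**Inactive rounds.** These contribute at most $\gamma T+\mathbb EM/\gamma$, where $M=\max_h\sum h(x_t)g_t$ and the sum is over tasted inactive rounds. To bound $M$, maintain a pool of weighted copies of $\mathcal B$, starting from one copy of weight 1. In each tasted inactive round, every copy is kept in its current state with its weight rescaled. If it errs, it also spawns a child trained on $(x_t,y_t)$. The new weights are the following multiples of the old weight.

| Prediction | Label | Kept copy | Trained child |
|---|---|---|---|
| 1 | 1 | $\beta$ | none |
| 1 | 0 | $1/\beta$ | $1-2/\beta$ |
| 0 | 1 | $1$ | $\beta/T$ |
| 0 | 0 | $1$ | none |

Since $\mu_t\le\beta^{-2}$, the total weight grows in conditional expectation by a factor of at most $1+1/T$ per round. Its final expectation is at most $e$.

Given $h$, follow the trained child exactly when the current copy errs and $h(x_t)=y_t$. This lineage is trained on at most $u$ false negatives and $d$ false positives. Its final weight is therefore at least $\beta^{\sum h(x_t)g_t}T^{-u}(1-2/\beta)^d$. Jensen's inequality gives
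$$\mathbb EM\le\frac{1+u\ln T+4d/\beta}{\ln\beta}\le\frac{8u}\varepsilon .$$
So inactive rounds contribute at most $2\sqrt{8uT/\varepsilon}$.

**Active rounds.** Here $\Psi\le\ell/\theta$. We may assume $\rho\ge0$. By Lemma 7, the AM–GM inequality and $\ell\le k+\rho$, active rounds contribute at most
$$2\eta\ell/\theta+Cd\ln T/\eta\le Cd\,T^{1/2-\varepsilon/4}\ln T+2\rho\,T^{-1/8}.$$
Since $\ln T\le(8/\varepsilon)T^{\varepsilon/8}$, the assumption on $T$ makes this at most $\sqrt T/10+\rho/100$. Hence $\rho\le6\sqrt{uT/\varepsilon}$, and Lemma 1 completes the proof. ∎

### 4.2 Upper Bound when $\mathrm W=1$

Now $u=0$ and $d=\mathrm{AL}_1$. A *checker* keeps a set $\mathcal V$, initially $\mathcal H$. It *flags* $x$ if some $h\in\mathcal V$ has $h(x)=1$. *Updating* it on a flagged instance removes all such $h$. A checker can be updated at most $d+1\le2d$ times, since $d+2$ updates would exhibit a shattered tree of width one and depth $d+1$. It is *fooled* if it ever removes $h^\star$.

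**A safe learner.** Keep $k+1$ checkers and taste when any of them flags. On label 0, update just one of the flagging checkers. At most $k$ are fooled, so $\hat y_t\ge h^\star(x_t)$ in every round. The regret is then at most the number of updates, which is at most $2d(k+1)$.

It remains to prove the bound $Cd(\sqrt k+\ln\ln T)$ for $k\ge1$.

**Random checkers.** A checker of *rate* $p$ tosses a coin of bias $p$ in every round. If it flags $x_t$ and the coin is heads, it requests a taste, and it is updated if the label is 0. On a fixed stream, different checkers evolve independently. Each is fooled with probability at most $kp$, requests at most $2d$ tastes with label 0, and flags at most $2d/p$ rounds with label 0 in expectation.

**The learner.** Put $a=2k$ and $n_j=ka^{2^j}$. Let $J\ge0$ be least with $n_{J+1}\ge T$, so that $J\le\log_2\log_2T$. Run $s=\lceil\log_2(ka^2)\rceil$ *main* checkers of rate $1/(16k)$, and *backup* checkers of rates $1/n_1,\dots,1/n_J$.

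Call a round *quiet* if fewer than half of the main checkers flag it. An *alarm* occurs when a backup's request in a quiet round reveals label 1. Through the first alarm, grant all requests and run Algorithm 1 with $\eta=1/\sqrt k$, taking the rounds that are not quiet as active. Afterwards, switch to a fresh safe learner. For the analysis, let the random checkers run for all $T$ rounds.

The regret has four parts. We bound the last two conditionally on the stream.

*Requests.* These add at most $2d(s+J)$.

*Active rounds.* The expected number of active rounds with label 0 is at most $(2/s)\cdot s\cdot32dk=64dk$. This number bounds both $\Psi$ and $\ell$, so Lemma 7 gives $Cd\sqrt k$.

*Quiet rounds.* Their contribution is at most the number $N$ of quiet rounds, through the alarm, with $h^\star(x_t)=y_t=1$. Let $F$ be the event that at least half of the main checkers are fooled. Then $\mathbb P(F)\le2^s16^{-s/2}\le1/(ka^2)$, and $N=0$ outside $F$.

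Condition on the main checkers and list all quiet rounds with $h^\star(x_t)=y_t=1$. Let $N_j$ be the position in this list of the first heads of backup $j$, or the length of the list if there is none. Its conditional mean is at most $n_j$, and it is conditionally independent of the other backups. If backup $j$ is not fooled, then $N\le N_j$. If all backups are fooled, then $N\le T\le n_{J+1}$. Considering the first backup that is not fooled gives
$$\mathbb EN\le\mathbb P(F)\sum_{j=1}^{J+1}n_j\prod_{i=1}^{j-1}\frac k{n_i}=\mathbb P(F)\,(J+1)\,ka^2\le J+1 .$$

*After the alarm.* Outside $F$, an alarm requires a backup to toss heads in a round where $h^\star$ errs. So an alarm has probability at most $\mathbb P(F)+\sum_jk/n_j\le1/k$. The safe learner therefore adds at most $2d(k+1)/k\le4d$ in expectation.

The total is at most $Cd(\sqrt k+\ln\ln T)$. Lemma 1 completes the proof. ∎

### 4.3 Lower Bound when $\mathrm W=1$

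Use in every round one instance on which two hypotheses disagree. Consider a learner whose regret is at most $\rho$ on all streams with $k(S)\le k$.

The two constant streams give $\rho\ge1/2$. Next, present $k$ fair labels and then repeat their majority label. Khintchine's inequality gives $\rho\ge\frac12\mathbb E|\sum_{t\le k}g_t|\ge\sqrt{k/8}$.

For the last term, put $r=\lceil\rho\rceil\le2\rho$. If $2r>k$ we are done, so assume $2r\le k$. Let $t_1<t_2<\cdots$ be the random tasting times on the all-zero stream, with $t_i=T+1$ if there is no $i$-th taste.

For a set $A\subseteq[T]$ of size $j\le2r$, let $S_A$ have label 0 exactly on $A$. Then $k(S_A)\le j$, so the learner makes at most $3r$ expected mistakes on $S_A$. Run it on both streams with the same coins. On the event $\{t_1,\dots,t_j\}=A$, the runs agree before $t_{j+1}$, and every one of those predictions is wrong on $S_A$. Hence
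$$\mathbb E\big[(t_{j+1}-1)\,\mathbb 1\{\{t_1,\dots,t_j\}=A\}\big]\le3r.\tag{5}$$

Let $b=36r^2$ and $n_j=b^{2^{j-1}}$, so that $n_{j+1}=b\,n_1\cdots n_j$. Suppose $n_{2r+1}\le T$. Sum (5) over the at most $n_1\cdots n_j$ sets whose $i$-th element is at most $n_i$ for each $i$. This gives
$$\mathbb P\big(t_i\le n_i\text{ for all }i\le j,\ t_{j+1}>n_{j+1}\big)\le3r/b .$$
A union bound over $j=0,\dots,2r$ shows that $t_{2r+1}\le T$ with probability at least $3/4$. The regret on the all-zero stream then exceeds $r$, a contradiction.

Thus $T<(36r^2)^{4^r}$, which implies $\ln\ln T\le3r\le6\rho$. ∎

## 5 Discussion and Open Questions

The Effective width determines the asymptotic regret of every class up to noise level $T^{1-\varepsilon}$, and it bounds the leading term at all noise levels. For $\mathrm W\ge2$ and $k=T^{1-o(1)}$, our matching lower bound holds only for particular classes, and these have $\mathrm W\ge3$.

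**Question 1.** Is the agnostic regret $O_{\mathcal H}(\sqrt T)$ for every class with $\mathrm W=2$?

Our upper bounds use minimax duality. They assume an oblivious adversary, as in Raman et al. (2024), and they do not produce an explicit learner.

**Question 2.** Is there an explicit learner attaining Theorem 3, and does the theorem hold against adaptive adversaries?

## Appendix A. Proof of Lemma 1

Describe a learner by its realization plan. The plan assigns to each observable history, ending in a prediction, the product of the probabilities of the learner's own predictions along it. Plans are cut out of a product of intervals $[0,1]$ by linear equations that each involve finitely many coordinates, so they form a compact convex set. The regret on a fixed stream is an affine function of finitely many coordinates.

For any finite set of admissible streams, von Neumann's minimax theorem gives a plan with regret at most $r$ on all of them. By the finite intersection property, one plan works for all admissible streams. ∎

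## Appendix B. A Stopped Full-Information Bound

**Lemma 9.** *On a finite filtered probability space, let $x_t$ and $J_t\in\{0,1\}$ be predictable. Let $\epsilon_t$ be an adapted sign that is conditionally fair when $J_t=1$, and put $n=\sum_tJ_t$. Then*
$$\mathbb E\max_h\sum_tJ_t(h(x_t)-1)\epsilon_t\le C\sqrt{\mathrm L(1+\mathbb En)} .$$

*Proof.* Alon et al. (2021) prove that the full-information minimax regret over $b$ rounds is at most $C\sqrt{\mathrm Lb}$. Against $b$ fair labels with predictable instances, every learner has expected regret $\mathbb E\max_h\sum_s(h(x_s)-1)\epsilon_s$. So this expectation is at most $C\sqrt{\mathrm Lb}$.

List the rounds with $J_t=1$. Extend the list with a fixed instance and fresh fair signs, and split it into blocks of length $b=1+\lfloor\mathbb En\rfloor$. Within a block, the maximum over $h$ of the partial sum is a submartingale, so stopping at $n$ does not increase its expectation. Conditionally on being entered, each block therefore contributes at most $C\sqrt{\mathrm Lb}$. The expected number of blocks entered is at most $1+\mathbb En/b\le2$. ∎

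## Appendix C. Proof of Theorem 4

**The class.** We first define a class $\mathcal H_0$. Its instances are pairs $(q,f)$, where $q>12$ is prime and $f$ is a polynomial of degree at most 11 over $\mathbb F_q$. For each such $q$ and each point $(a,b)\in\mathbb F_q^2$, there is a hypothesis that equals 1 exactly on the instances $(q,f)$ with $f(a)=b$.

Put $m=\lfloor(\mathrm W-1)/2\rfloor$. The domain of $\mathcal H$ is the disjoint union of $\mathbb N$ and $m$ copies of the domain of $\mathcal H_0$. A hypothesis either uses one member of $\mathcal H_0$ on each copy and vanishes on $\mathbb N$, or is the indicator of at most $\mathrm W-1$ elements of $\mathbb N$. The second kind gives $\mathrm{AL}_{\mathrm W-1}=\infty$.

Consider the following full-information learner. By default, it predicts 1 only on instances already seen with label 1. Once two distinct positive instances have appeared in a copy, at most 11 members of $\mathcal H_0$ remain consistent there. From then on, it predicts 1 in that copy whenever a consistent member does.

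This learner makes at most $\mathrm W-1$ false negatives and $10m$ false positives. A shattered tree of width W and depth $\mathrm W+10m$ would let an adversary exceed one of these bounds by contradicting every prediction. So the Effective width is exactly W.

**One copy.** Let $n$ be large and $\nu\in[1/n,1/4]$. Put
$$r=\frac{\ln n}{10\ln(1/\nu)}\in[1/10,\ \ln n],$$
and choose a prime $q\in[\sqrt{n/r},2\sqrt{n/r}]$. Then $\nu^{-r}=n^{1/10}\le q^{1/4}$ and $n/q^3=o(1)$.

Draw a uniform target $z^\star\in\mathbb F_q^2$ and independent uniform polynomials $f_1,\dots,f_n$. Round $t$ is a *hit* if $f_t$ passes through $z^\star$. Hits have label 1, and the other labels are independent Bernoulli$(\nu)$.

**Lemma 10.** *For large $n$, uniformly in $\nu$, every learner makes at least $c\sqrt{nr}$ more expected mistakes on this stream than the target does.*

*Proof.* We may assume that the learner is deterministic. Let $Y_t(z)$ be the product of $y_s/\nu$ over tasted rounds $s<t$ in which $f_s$ passes through $z$. Let $Y_t=q^{-2}\sum_zY_t(z)$. The posterior of the target is $\pi_t(z)=Y_t(z)/(q^2Y_t)$.

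Also, $Y_t$ is the likelihood ratio of the history against the model in which all labels are Bernoulli$(\nu)$. A change of measure at the first crossing shows that $\mathbb P(\min_tY_t<q^{-1/4})\le q^{-1/4}$.

Call $z$ *light* at time $t$ if $\pi_t(z)\le q^{-3/2}$. If $Y_t\ge q^{-1/4}$ and at most $r$ hits have been tasted before time $t$, then $z^\star$ is light.

Let $\sigma_t$ be the posterior mass of the light points on the graph of $f_t$. Given the earlier history, $q^{3/2}\sigma_t$ is a sum of 12-wise independent variables in $[0,1]$, with mean at most $\sqrt q$. For any such sum $X$, Bellare and Rompel (1994) prove
$$\mathbb P(|X-\mathbb EX|\ge A)\le8\big((12\,\mathbb EX+144)/A^2\big)^6 .$$
Taking $A=\sqrt q$ gives $\mathbb P(\sigma_t>2/q)=O(q^{-3})$.

Put $B=\lceil rq/20\rceil$. Among the first $B$ tastes, let $N$ count the hits that occur while $z^\star$ is light. Then
$$\mathbb EN\le2B/q+O(n/q^3)\le r/10+o(1).$$
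If more than $r$ of these tastes are hits and $\min_tY_t\ge q^{-1/4}$, then $N>r$. By Markov's inequality, with probability at least $0.9-o(1)$ at most $r$ of the first $B$ tastes are hits. With probability $1-o(1)$, there are at least $n/(2q)$ hits in all.

On both events, the learner either skips at least $n/(2q)-r$ hits or tastes at least $B-r$ other rounds. Each number is at least $\sqrt{nr}/21$ for large $n$. The expected excess number of mistakes is
$$\mathbb E[\text{skipped hits}]+(1-2\nu)\,\mathbb E[\text{tasted non-hits}],$$
and the lemma follows. ∎

**Completing the proof.** If $k<\sqrt T$, the claimed bound is $O(\sqrt{(\mathrm W-1)T})$ and follows from Lemma 2.

Otherwise put $\nu=k/(4T)$ and $n=\lfloor T/m\rfloor$. Run independent streams as above in the $m$ copies, one after another, and label any leftover rounds by the target. Earlier blocks act only as internal randomness for the learner. Since $m\ge(\mathrm W-1)/3$, the expected regret is at least
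$$cm\sqrt{nr}\ge c\sqrt{(\mathrm W-1)T\ln T/\ln(1/\nu)}.$$

By a Chernoff bound, the target makes more than $k$ mistakes with probability at most $e^{-k/4}$. Such streams contribute at most $Te^{-k/4}=o(1)$, so the same lower bound, with a smaller constant, holds for $\mathrm R(T,k,\mathcal H)$. Finally,
$$\psi\big((k+\sqrt T)/T\big)\le\psi(8\nu)\le8\psi(\nu)\le8/\ln(1/\nu).\qquad∎$$

## Appendix D. Proof of Corollary 6

Put $\lambda=\ln\frac{1-\nu}\nu$. For finite W, the upper bound is Lemma 5 with $w=\mathrm W$, $Z_t=\lambda g_t$ and $V=T$. When $\mathrm W=1$, repeating an instance on which some hypothesis vanishes gives the lower bound.

Now let $u\ge1$ satisfy $\mathrm{AL}_u=\infty$, and put $b=\lfloor\lambda^{-1}\ln(T/\ln T)\rfloor$. Take a shattered tree of width $u$ and depth $T+1$, and start at the left child of its root. At each node, repeat its instance until the sum of the signs $g_t$ at that node reaches $b$ or $-1$. Go right in the first case and left in the second. After $u$ right turns, fill the remaining rounds with the root's instance. If time runs out, treat the unfinished node as a left turn.

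A hypothesis consistent with this branch has $\sum_th(x_t)g_t\ge0$, and the sum equals $ub$ if all $u$ right turns occur.

Optional stopping of the martingale $e^{\lambda\sum g_t}$ shows that each attempt goes right with probability at least $(1-e^{-\lambda})e^{-\lambda b}$. By Wald's identity, an attempt lasts at most $1/(1-2\nu)$ rounds in expectation. The expected time needed for $u$ successes is therefore $O_{u,\nu}(T/\ln T)$, so they all occur by time $T$ with probability $1-o(1)$.

The lower limit is thus at least $u/\lambda$. Take $u=\mathrm W-1$, or take $u$ arbitrarily large if $\mathrm W=\infty$. ∎
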